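\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\frakA}{\mathfrak{A}}
\newcommand{\frakB}{\mathfrak{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bullet}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Snt}{\mathbb{S}^{n-2}}
\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\trg}{trg}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\nd}{nd}
\DeclareMathOperator{\st}{st}

\title{Choice, Chance, and the\\[3pt] Delay of Strategy Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent may wish to reveal actions of its strategy one at a time, so that no
action can be inferred from those revealed before it. Erdmann proved that every
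maximal strategy in a fully controllable graph with $n$ states allows $n-1$ such
steps, provided the graph is pure nondeterministic or pure stochastic. He also
showed that only two steps may be possible when the two kinds of uncertainty
are mixed.

This report determines the exact worst case for mixed graphs. Suppose a fully
controllable graph has $n\ge3$ states, its nondeterministic actions have at most
$k$ targets, and its stochastic actions have at most $s$ targets, with
$k,s\ge2$. Then every maximal strategy allows $n-E$ steps, where $E$ is the
largest integer with $E+\lceil E/(k-1)\rceil+\lceil E/(s-1)\rceil\le n$. This is
best possible for all such $n$, $k$, and $s$. With two targets per action the
answer is $\lceil 2n/3\rceil$.

The same argument proves both pure theorems, and it controls the order of
release. The guaranteed number of steps can be achieved in two passes through
the strategy's actions, each in an arbitrary prescribed order. For $n\ge4$ and
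all $k,s\ge1$, the exact guarantee for a single pass is
$\lceil n/(\min(k,s)+1)\rceil$. The proof is a topological existence proof,
based on two opposite notions of tropical convexity.
\end{abstract}

\tableofcontents

\section{Introductory Examples}\label{intro}

\subsection{Two Harbors and Four Beaches}\label{harbors}

A lake has two harbors, numbered $1$ and $2$. Beaches $3$ and $4$ lie near
harbor $1$, and beaches $5$ and $6$ lie near harbor $2$. From beach $i$, a boat
can return reliably to the nearby harbor. Call that action $b_i$. From a harbor,
the boat can leave in two ways.

\begin{itemize}
\item It can take on a pilot, who steers it to a nearby beach of the pilot's
choosing. These are the nondeterministic actions $a_1=1\to\{3,4\}$ and
$a_2=2\to\{5,6\}$.
\item It can sail across the lake and land on a random beach of the far shore.
These are the stochastic actions $c_1$, from $1$ to $\{5,6\}$, and $c_2$, from
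$2$ to $\{3,4\}$.
\end{itemize}

A strategy is a set of actions under which the boat stops with probability one,
however the pilots behave. There are five minimal obstructions. Four of them,
$\{a_1,b_3\}$, $\{a_1,b_4\}$, $\{a_2,b_5\}$, and $\{a_2,b_6\}$, let a pilot
shuttle the boat back and forth forever. The fifth is
$\{c_1,c_2,b_3,b_4,b_5,b_6\}$, under which the boat sails forever. The maximal
strategies are therefore the rows of the following relation.
\[
\begin{array}{l|cccccccc|c}
 & c_1&c_2&b_3&b_4&b_5&b_6&a_1&a_2&\text{Goal}\\\hline
\sigma_1   &    &\one&\one&\one&\one&\one&    &    &1\\
\sigma_2   &\one&    &\one&\one&\one&\one&    &    &2\\
\sigma_3   &\one&\one&    &\one&\one&\one&    &    &3\\
\sigma_4   &\one&\one&\one&    &\one&\one&    &    &4\\
\sigma_5   &\one&\one&\one&\one&    &\one&    &    &5\\
\sigma_6   &\one&\one&\one&\one&\one&    &    &    &6\\
\sigma_{34}&\one&\one&    &    &\one&\one&\one&    &\{3,4\}\\
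\sigma_{56}&\one&\one&\one&\one&    &    &    &\one&\{5,6\}\\
\sigma     &\one&\one&    &    &    &    &\one&\one&\{3,4,5,6\}
\end{array}
\]

Suppose a skipper follows $\sigma$ and describes it to an observer who knows
this relation. Each action in the sequence $c_1,c_2,a_1,a_2$ is news to the
observer, since it rules out $\sigma_1$, $\sigma_2$, $\sigma_3$, and
$\sigma_{34}$, in turn. The skipper thus delays identification for four steps.
In a pure graph with six states, five steps would be guaranteed.

\subsection{What Limits the Delay}

The example has two features that turn out to be general.

\paragraph{Branching.} Each pilot action excludes two return actions at once,
and each sailing action provides access to two beaches at once. Both economies
are needed to make $\sigma$ small. Theorem~\ref{exact} says that the delay can
fall below $n-1$ only by as much as \emph{both} kinds of branching allow. In
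particular, no fully controllable graph with six states and at most two targets
per action is worse than the lake.

\paragraph{Order.} Either of $a_1$ and $a_2$ implies both $c_1$ and $c_2$.
Suppose the skipper must go through the list $a_1,a_2,c_1,c_2$ from left to
right, revealing or skipping each action. One pass yields only two informative
actions. Two passes yield all four. Theorem~\ref{twopass} says that two passes
always achieve the worst-case guarantee, whatever the lists.
Theorem~\ref{onepass} gives the guarantee for one pass.

\medskip
Section~\ref{review} reviews definitions and earlier results.
Section~\ref{tools} states the three theorems and develops the tools for proving
them. Section~\ref{mixed} proves the lower bounds. Section~\ref{extremal}
constructs graphs that attain them.

\section{Review of Prior Work and Notation}\label{review}

The definitions in this section are those of
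\cite{plans,privacy,deception}. All graphs are finite and have at least two
states. Homology has coefficients in $\mathbb{Z}/2$. We abbreviate
$\rho\cup\{a\}$ as $\rho+a$.

\subsection{Graphs and Strategies}

A \emph{graph} $G=(V,\frakA)$ has a set $V$ of \emph{states} and a set $\frakA$
of \emph{actions}. We write $n=|V|$. An action $a$ has a source $\src(a)\in V$
and a nonempty set of targets $\trg(a)\subseteq V$. It is either
\emph{nondeterministic}, meaning an adversary selects the target, or
\emph{stochastic}, meaning each target occurs with positive probability. An
action with one target is \emph{deterministic} and may be counted as either
kind.

\begin{itemize}
\item An action with source in $W\subseteq V$ \emph{moves off} $W$ if it is
nondeterministic and has no target in $W$, or if it is stochastic and has some
target outside $W$.
\item A \emph{circuit} is a nonempty set $B$ of actions, none of which moves off
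the set $\src(B)$ of their sources.
\item A \emph{strategy} is a set of actions containing no circuit. The
strategies form the \emph{strategy complex} $\Delta_G$.
\item The \emph{goal set} of a strategy $\rho$ is $V\setminus\src(\rho)$. It is
nonempty, since no action moves off $V$.
\item $G$ is \emph{fully controllable} if each nonempty subset of $V$ is the
goal set of a strategy.
\end{itemize}

We say that $G$ has \emph{branching $(k,s)$} if its nondeterministic actions
have at most $k$ targets and its stochastic actions have at most $s$ targets.
The \emph{pure stochastic} graphs are the case $k=1$, and the \emph{pure
nondeterministic} graphs are the case $s=1$. For a set $\rho$ of actions, we
count surplus targets of each kind:
\[
\nd(\rho)=\sum_{\substack{a\in\rho\\ a\text{ nondeterministic}}}(|\trg(a)|-1),
\qquad
\st(\rho)=\sum_{\substack{a\in\rho\\ a\text{ stochastic}}}(|\trg(a)|-1).
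\]

\subsection{Informative Action Release Sequences}

The \emph{closure} $\cl(\rho)$ of a strategy $\rho$ is the intersection of all
maximal strategies containing $\rho$. It consists of the actions that an
observer can infer from $\rho$. Closure is monotone and idempotent, and
$\cl(\rho)$ is a strategy containing $\rho$. We say that $\rho$
\emph{identifies} a maximal strategy $\sigma$ if $\cl(\rho)=\sigma$.

If $G$ is fully controllable, then $\cl(\emptyset)=\emptyset$. Indeed, a maximal
extension of a strategy with goal set $\{\src(a)\}$ cannot contain $a$.

A sequence $a_1,\dots,a_m$ of actions in a maximal strategy is an
\emph{informative action release sequence}, or \emph{iars}, if
\[
a_i\notin\cl(\{a_1,\dots,a_{i-1}\})\qquad\text{for } i=1,\dots,m.
\]
The observer cannot identify the strategy before the last action of an iars. By
monotonicity, a nonempty subsequence of an iars is again an iars. Given a linear
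order $<$, we call a set of actions \emph{$<$-informative} if it is empty or
becomes an iars when listed in increasing order.

\subsection{Earlier Results}

The homotopy types of complexes of acyclic subgraphs were found by Bj\"orner and
Welker \cite{bw} for complete digraphs and by Hultman \cite{hultman} for general
digraphs. Erdmann \cite{strategies,plans} proved that a graph with uncertain
actions is fully controllable exactly when $\Delta_G\simeq\Snt$. He deduced in
\cite{privacy} that each state of such a graph is the goal of \emph{some}
maximal strategy having an iars of length at least $n-1$.

Theorem~4 of \cite{deception} gives that length for \emph{every} maximal
strategy of a fully controllable pure graph. It has separate proofs for the two
kinds of graphs, one by hierarchies of cycles and one by growing recurrent
Markov chains. Section~6 of \cite{deception} notes that a mixed graph also obeys
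the bound if it has a fully controllable pure nondeterministic subgraph on the
same states. That section then gives mixed counterexamples, in which the longest
iars can have length $2$ for arbitrarily large $n$. To our knowledge, no lower
bound growing with $n$ was known for all maximal strategies of mixed graphs,
even with two targets per action.

\paragraph{Sources of the tools.} Viewing $\Delta_G$ as the nerve of a family of
cones is Erdmann's idea \cite{strategies}. Where he averages over the targets of
a stochastic action, we take a minimum. The resulting inequalities are the
AND/OR constraints of \cite{mss}; see \cite{agg} for the connection between such
constraints, games, and tropical convexity. Contractibility of tropically convex
sets appears in \cite{ds}. The map in Lemma~\ref{ordered} is adapted from the
theory of broken circuits \cite{bjorner}.

\section{Basic Tools}\label{tools}

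For $n\ge3$ and $k,s\ge1$, define
\[
D(n,k,s)=\begin{cases} n-1,&\text{if }\min(k,s)=1,\\
n-E,&\text{if } k,s\ge2,\end{cases}
\]
where $E$ is the largest integer satisfying
\begin{equation}\label{defE}
E+\Big\lceil\frac{E}{k-1}\Big\rceil+\Big\lceil\frac{E}{s-1}\Big\rceil\le n .
\end{equation}
Note that $E\ge1$. Our main result is the following.

\begin{theorem}[Exact Delay]\label{exact}
Let $n\ge3$ and $k,s\ge1$. In a fully controllable graph with $n$ states and
branching $(k,s)$, every maximal strategy contains an iars of length at least
$D(n,k,s)$. Some such graph has a maximal strategy that contains no longer iars.
\end{theorem}

\noindent\textbf{Comment:} For $k,s\ge2$, dropping the ceilings in \eqref{defE}
gives
\begin{equation}\label{rate}
D(n,k,s)\ \ge\ \frac{k+s-2}{ks-1}\,n ,
\end{equation}
and the two sides differ by less than $3$. For instance,
$D(n,2,2)=\lceil 2n/3\rceil$. At the other extreme, $D(n,n-1,n-1)=2$, which
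matches the first counterexample in \cite{deception}. Bounding \emph{either}
kind of branching forces a delay linear in $n$.

\medskip
The lower bound comes from a statement about individual strategies, which
assumes nothing about branching.

\begin{theorem}[Two Passes]\label{twopass}
Let $G=(V,\frakA)$ be a fully controllable graph with $n\ge3$ states, and let
$H=(V,\frakB)$ be any fully controllable subgraph on the same states, for
instance $G$ itself. Let $\sigma$ be a maximal strategy of $G$, and let $<_1$
and $<_2$ be linear orders on $\sigma$. Then there are disjoint nonempty sets
$\beta\subseteq\sigma\cap\frakB$ and $\gamma\subseteq\sigma$ such that:
\begin{itemize}
\item[(i)] Listing $\beta$ in the order $<_1$ and then $\gamma$ in the order
$<_2$ produces an iars for $G$ that identifies $\sigma$.
\item[(ii)] Either $|\beta|=n-2$, or
\begin{equation}\label{main}
n-|\beta|-|\gamma|\ \le\ \min\big(\st(\beta),\,\nd(\gamma)\big).
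\end{equation}
\end{itemize}
\end{theorem}

\begin{theorem}[One Pass]\label{onepass}
Let $n\ge4$, $k,s\ge1$, and $m=\lceil n/(\min(k,s)+1)\rceil$. In a fully
controllable graph with $n$ states and branching $(k,s)$, every ordering of
every maximal strategy has a subsequence of length $m$ that is an iars. For some
such graph, strategy, and ordering, no longer subsequence is an iars.
\end{theorem}

\subsection{Height Functions}

Think of $x\in\R^V$ as assigning a height to each state. Let $\ones$ be the
all-ones vector, and let $X=\R^V\setminus\R\ones$ be the space of nonconstant
height functions. For an action $a$, define
\[
f_a(x)=\begin{cases}\max_{t\in\trg(a)}x_t,& a\text{ nondeterministic},\\[2pt]
\min_{t\in\trg(a)}x_t,& a\text{ stochastic},\end{cases}
\qquad U_a=\{x\in\R^V \mid x_{\src(a)}>f_a(x)\}.
\]
Each $U_a$ is an open subset of $X$. Put $U_\rho=\bigcap_{a\in\rho}U_a$, with
$U_\emptyset=X$. The definition of ``moves off'' translates as follows. For real
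$\lambda$, if the set $W=\{v\mid x_v\ge\lambda\}$ contains $\src(a)$, then
\begin{equation}\label{off}
a\text{ moves off }W\iff f_a(x)<\lambda .
\end{equation}

\begin{lemma}[Strategies as Descending Actions]\label{heights}
A set $\rho$ of actions is a strategy if and only if $U_\rho\neq\emptyset$. If
$G$ is fully controllable, then the sets $U_a$ cover $X$.
\end{lemma}

\begin{proof}
Let $x\in U_\rho$ and $\emptyset\ne B\subseteq\rho$. Choose $a\in B$ whose
source has the least height $\lambda$. By \eqref{off}, $a$ moves off
$\{v\mid x_v\ge\lambda\}$, and hence off its subset $\src(B)$. So $B$ is not a
circuit.

Conversely, let $\rho$ be a strategy. Each nonempty $W\subseteq V$ has a state
at which every action of $\rho$ (there may be none) moves off $W$. Otherwise,
choosing one offending action at each state of $W$ would give a circuit. So we
can list the states as $v_1,\dots,v_n$ in such a way that every action of $\rho$
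at $v_i$ moves off $\{v_i,\dots,v_n\}$. By \eqref{off}, the heights $x_{v_i}=i$
lie in $U_\rho$.

Finally, let $G$ be fully controllable and $x\in X$. Let $\lambda$ be the second
smallest value taken by $x$, and let $W=\{v\mid x_v\ge\lambda\}$. Some strategy
has goal set $V\setminus W$, and one of its actions $a$ moves off $W$. Then
$f_a(x)<\lambda\le x_{\src(a)}$.
\end{proof}

Call a subset of $\R^V$ \emph{ordinal} if membership of $x$ depends only on the
weak ordering of its coordinates. Each $U_a$ is ordinal. Factoring out constants
and positive scaling identifies $X$ with $\Snt\times\R^2$, and each ordinal
subset of $X$ with the product of a subset of $\Snt$ and $\R^2$. We need two
standard facts about these sets.

\begin{itemize}
\item[(F1)] If $n\ge3$, then every $(n-2)$-cycle in a proper ordinal subset of
$X$ bounds in $X$.
\item[(F2)] If $Y',Y''\subseteq X$ are ordinal, and are both open or both closed
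in $Y=Y'\cup Y''$, then they have a Mayer--Vietoris sequence.
\end{itemize}

Fact (F1) holds because a punctured sphere is contractible. For (F2), note that
the weak orderings cut $\Snt$ into the open simplices of a triangulation. In the
barycentric subdivision, let $\widehat Y$ be the subcomplex spanned by the
barycenters of the simplices lying in $Y$. Shrinking the weights of all other
barycenters to zero retracts $Y$ onto $\widehat Y$ by deformation. This
construction respects intersections. Moreover
$\widehat Y=\widehat{Y'}\cup\widehat{Y''}$, as one sees from the smallest member
of a chain of simplices in the open case, and from the largest in the closed
case. So (F2) follows from the simplicial Mayer--Vietoris sequence.

\subsection{Two Kinds of Convexity}

A subset of $\R^V$ is \emph{min-convex} if it is closed under adding multiples
of $\ones$ and under coordinatewise minima $x\wedge y$. It is \emph{max-convex}
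if the same holds with maxima $x\vee y$. Each property is preserved by
intersections.

\begin{lemma}[Convexity of Actions]\label{convex}
Let $a$ be an action.
\begin{itemize}
\item[(a)] Every nonempty min-convex or max-convex set is contractible.
\item[(b)] $U_a$ is min-convex, and $\R^V\setminus U_a$ is max-convex.
\item[(c)] $U_a$ is a union of $1+\st(\{a\})$ open ordinal max-convex sets.
\item[(d)] $\R^V\setminus U_a$ is a union of $1+\nd(\{a\})$ closed ordinal
min-convex sets.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix a point $y$ of a max-convex set. For $0\le t\le1$, put
\[
\lambda(x,t)=(1-t)\min_v(x_v-y_v)+t\max_v(x_v-y_v).
\]
The homotopy $x\vee(y+\lambda(x,t)\ones)$ stays in the set. It starts at the
identity and ends in the line $y+\R\ones$, which lies in the set and is
contractible. Negation gives the min-convex case.

(b) The function $f_a$ is monotone and commutes with adding constants. Let
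$v=\src(a)$. If $x,y\in U_a$, then $x_v$ and $y_v$ both exceed $f_a(x\wedge y)$.
If $x,y\notin U_a$, then $x_v$ and $y_v$ are both at most $f_a(x\vee y)$.

(c), (d) Let $T=\trg(a)$. If $a$ is nondeterministic, then
$U_a=\bigcap_{t\in T}\{x_v>x_t\}$, and its complement is
$\bigcup_{t\in T}\{x_v\le x_t\}$. If $a$ is stochastic, then
$U_a=\bigcup_{t\in T}\{x_v>x_t\}$, and its complement is
$\bigcap_{t\in T}\{x_v\le x_t\}$. Each set in braces is ordinal, min-convex, and
max-convex.
\end{proof}

For a fully controllable graph, the $U_a$ therefore form an open cover of $X$
whose nonempty intersections are contractible and whose nerve is $\Delta_G$.
The nerve theorem recovers Erdmann's equivalence $\Delta_G\simeq\Snt$.

Parts (c) and (d) measure how far an action is from being convex in the opposite
sense. The next lemma turns these counts into bounds on homology.

\begin{lemma}[Intersections of Unions]\label{vanish}
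Suppose $C$ and $A_{i,j}$, for $1\le i\le r$ and $1\le j\le m_i$, are ordinal
sets that are all min-convex or all max-convex. For each $i$, suppose the sets
$A_{i,1},\dots,A_{i,m_i}$ are all open or all closed. If
\[
Y=C\cap\bigcap_{i=1}^r\big(A_{i,1}\cup\dots\cup A_{i,m_i}\big)
\]
is contained in $X$, then $\widetilde H_d(Y)=0$ for all $d\ge\sum_i(m_i-1)$.
\end{lemma}

\begin{proof}
Use induction on $e=\sum_i(m_i-1)$. If $e=0$, then $Y$ is empty or contractible.
Otherwise choose $i$ with $m_i\ge2$. Form $Y'$ by replacing the $i$th union with
$A_{i,1}$, and form $Y''$ by deleting $A_{i,1}$ from that union. Then
$Y=Y'\cup Y''$, and (F2) applies. Each of $Y'$, $Y''$, and $Y'\cap Y''$ has the
form in the lemma with parameter at most $e-1$. (For the intersection, replace
$C$ by $C\cap A_{i,1}$ in the description of $Y''$.) For $d\ge e$, both outer
terms of the exact sequence
\[
\widetilde H_d(Y')\oplus\widetilde H_d(Y'')\to\widetilde H_d(Y)\to
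\widetilde H_{d-1}(Y'\cap Y'')
\]
therefore vanish.
\end{proof}

\begin{corollary}[Homology of a Difference]\label{difference}
Let $\beta$ and $\gamma$ be nonempty sets of actions. If $d\ge1$ and
$H_d(U_\beta\setminus U_\gamma)\ne0$, then
\[
d\ \le\ |\gamma|-2+\min\big(\st(\beta),\,\nd(\gamma)\big).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{vanish} twice. First, $U_\beta$ is min-convex, and the
complement of $U_\gamma$ is a union of $|\gamma|+\nd(\gamma)$ closed min-convex
sets. So $d<|\gamma|+\nd(\gamma)-1$.

Second, the complement of $U_\gamma$ is a union of $|\gamma|$ closed max-convex
sets, and each $U_a$ with $a\in\beta$ is a union of $1+\st(\{a\})$ open
max-convex sets. Taking $C=\R^V$ gives $d<|\gamma|-1+\st(\beta)$.
\end{proof}

\subsection{Cycles of Informative Simplices}

In this subsection, $H=(V,\frakB)$ is a fully controllable graph with $n\ge3$
states, and closure refers to $H$.

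\begin{lemma}[Informative Cycles]\label{ordered}
For every linear order $<$ on $\frakB$, the complex $\Delta_H$ has a nonbounding
$(n-2)$-cycle all of whose simplices are $<$-informative.
\end{lemma}

\begin{proof}
For each nonempty strategy $\rho$, let $\pi(\rho)$ be the largest action of
$\cl(\rho)$. Given a chain $\rho_1\subset\dots\subset\rho_r$, the actions
$\pi(\rho_1)\le\dots\le\pi(\rho_r)$ all lie in the simplex $\cl(\rho_r)$. So
$\pi$ is a simplicial map from the barycentric subdivision of $\Delta_H$ to
$\Delta_H$. Each point shares a closed simplex with its image, so $\pi$ is
homotopic to the identity.

If $\pi(\rho_i)>\pi(\rho_{i-1})$, then $\pi(\rho_i)$ lies outside the closed set
$\cl(\rho_{i-1})$, which contains all the earlier values. Also
$\pi(\rho_1)\notin\cl(\emptyset)=\emptyset$. Thus every simplex in the image of
$\pi$ is $<$-informative. Now subdivide a cycle generating $H_{n-2}(\Delta_H)$
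and apply $\pi$.
\end{proof}

We will transfer this cycle to $X$ using the chain-level form of the nerve
theorem (see \cite[Section~VII.4]{brown} and \cite[\S15]{botttu}), which is as
follows. Consider families $(z_\rho)$ of singular chains indexed by the nonempty
simplices of $\Delta_H$, with $z_\rho$ lying in $U_\rho$. Give a $j$-chain in
position $\rho$ the degree $j+|\rho|-1$. These families form a chain complex,
whose differential has $\rho$-component
$\partial z_\rho+\sum_{a\notin\rho}z_{\rho+a}$. There is a chain map to the
simplicial chains of $\Delta_H$, which sends a point in position $\rho$ to the
simplex $\rho$ and sends chains of positive dimension to zero. There is also a
chain map to the singular chains of $X$, given by $\sum_a z_{\{a\}}$. The
theorem says that both maps induce isomorphisms on homology.

\begin{lemma}[Dual Chains]\label{dual}
Let $\zeta$ be a nonbounding $(n-2)$-cycle of $\Delta_H$, and let $\Sigma$ be
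the subcomplex generated by its simplices. For the sets $\rho\subseteq\frakB$
with $1\le|\rho|\le n-1$, there are singular chains $z_\rho$ in $U_\rho$, of
dimension $n-1-|\rho|$, such that:
\begin{itemize}
\item[(a)] $z_\rho=0$ unless $\rho\in\Sigma$;
\item[(b)] $\partial z_\rho=\sum_{a\in\frakB\setminus\rho}z_{\rho+a}$ whenever
$|\rho|\le n-2$;
\item[(c)] $z=\sum_{a\in\frakB}z_{\{a\}}$ is an $(n-2)$-cycle that does not
bound in $X$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $z_\rho=0$ for $\rho\notin\Sigma$. For each simplex $\rho$ of $\zeta$, let
$z_\rho$ be a point of $U_\rho$. For smaller $\rho\in\Sigma$, proceed by
downward induction. The right side of (b) is a chain in $U_\rho$. When
$|\rho|=n-2$, it consists of an even number of points, because $\zeta$ is a
cycle. When $|\rho|<n-2$, its boundary is zero, because each $z_{\rho+a+a'}$
occurs twice. In both cases it bounds in the contractible set $U_\rho$, and we
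let $z_\rho$ be a chain that it bounds.

The family $(z_\rho)$ is a cycle that maps to $\zeta$ under one isomorphism and
to $z$ under the other. This proves (c).
\end{proof}

\section{The Mixed Setting}\label{mixed}

In the first three subsections below, $G$, $H$, $\sigma$, $<_1$, and $<_2$ are
as in Theorem~\ref{twopass}, and closure refers to $G$. The second pass will be
greedy. The work lies in choosing a first pass that leaves enough for the second
to reveal.

\subsection{The Second Pass}

\begin{construction}[Greedy Completion]\label{greedy}
For $\beta\subseteq\sigma$, define
\[
\gamma(\beta)=\big\{a\in\sigma \;\big|\;
a\notin\cl\big(\beta\cup\{a'\in\sigma\mid a'<_2a\}\big)\big\},
\qquad Y_\beta=U_\beta\setminus U_{\gamma(\beta)} .
\]
\end{construction}

\begin{lemma}[Properties of the Completion]\label{completion}
Let $\beta\subseteq\beta'\subseteq\sigma$.
\begin{itemize}
\item[(a)] No action of $\gamma(\beta)$ is inferable from $\beta$ together with
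the $<_2$-earlier actions of $\gamma(\beta)$.
\item[(b)] $\beta\cup\gamma(\beta)$ identifies $\sigma$.
\item[(c)] $U_{\beta+b}\subseteq Y_\beta$ for every $b\in\frakA\setminus\sigma$.
\item[(d)] $Y_{\beta'}\subseteq Y_\beta\subseteq X\setminus U_\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from monotonicity of closure. For (b), each action of $\sigma$
either lies in $\gamma(\beta)$ or is inferable from $\beta$ and earlier actions
of $\sigma$. By induction along $<_2$, each lies in
$\cl(\beta\cup\gamma(\beta))$.

By (b), no maximal strategy contains $\beta\cup\gamma(\beta)\cup\{b\}$. So
$U_{\beta+b}\cap U_{\gamma(\beta)}=\emptyset$ by Lemma~\ref{heights}, which is
(c).

For (d), monotonicity gives $\gamma(\beta')\subseteq\gamma(\beta)$. Hence
$U_{\beta'}\subseteq U_\beta$ and
$U_{\gamma(\beta')}\supseteq U_{\gamma(\beta)}\supseteq U_\sigma$.
\end{proof}

\noindent\textbf{Comment:} The nesting in (d) is the reason for using one order
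$<_2$ for all $\beta$. It lets us combine chains that were constructed for
different first passes.

\subsection{The First Pass}

\begin{lemma}[A First Pass that Leaves a Hole]\label{hole}
There is a $<_1$-informative set $\beta\subseteq\sigma\cap\frakB$ with
$1\le|\beta|\le n-2$ such that
\[
H_{n-2-|\beta|}(Y_\beta)\ne0 .
\]
The homology here is unreduced, so for $|\beta|=n-2$ the assertion is that
$Y_\beta\ne\emptyset$.
\end{lemma}

\begin{proof}
Write $\tau=\sigma\cap\frakB$. Extend the order $<_1$ from $\tau$ to $\frakB$.
Take a cycle $\zeta$ from Lemma~\ref{ordered}, and then take $\Sigma$, $z_\rho$,
and $z$ from Lemma~\ref{dual}.

Every $\beta\in\Sigma$ is $<_1$-informative in $H$, being a subset of a simplex
of $\zeta$. If $\beta\subseteq\tau$, it is also $<_1$-informative in $G$. The
reason is that if a maximal strategy of $H$ omits an action of $H$, then so does
every strategy of $G$ extending it.

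Suppose the lemma is false. Then
\begin{equation}\label{nohole}
H_{n-2-|\beta|}(Y_\beta)=0\qquad
\text{for all }\beta\in\Sigma\text{ with }\beta\subseteq\tau
\text{ and }1\le|\beta|\le n-2 .
\end{equation}
We will show that $z$ bounds in $X$.

\medskip\noindent\emph{Step 1: Collect the chains of actions outside $\sigma$.}
For $\beta\subseteq\tau$ with $0\le|\beta|\le n-2$, put
\[
y_\beta=\sum_{b\in\frakB\setminus\tau}z_{\beta+b}.
\]
This chain has dimension $n-2-|\beta|$. It lies in $Y_\beta$ by
Lemma~\ref{completion}(c), and it is zero unless $\beta\in\Sigma$. For
$|\beta|\le n-3$, expand its boundary using Lemma~\ref{dual}(b). The terms with
two actions outside $\tau$ cancel in pairs, leaving
\begin{equation}\label{dy}
\partial y_\beta=\sum_{a\in\tau\setminus\beta}y_{\beta+a}.
\end{equation}

\medskip\noindent\emph{Step 2: Fill these chains.}
For nonempty $\beta\subseteq\tau$ with $|\beta|\le n-1$, we construct chains
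$w_\beta$ in $Y_\beta$, of dimension $n-1-|\beta|$, such that
\begin{equation}\label{dw}
\partial w_\beta=y_\beta+\sum_{a\in\tau\setminus\beta}w_{\beta+a}
\qquad\text{whenever }|\beta|\le n-2 .
\end{equation}
Put $w_\beta=0$ if $|\beta|=n-1$ or $\beta\notin\Sigma$. Since $\Sigma$ is a
complex, \eqref{dw} holds for $\beta\notin\Sigma$.

For the remaining $\beta$, use downward induction on $|\beta|$. The right side
of \eqref{dw} lies in $Y_\beta$, by Lemma~\ref{completion}(d). It is a cycle.
This is automatic in dimension zero. In higher dimensions, \eqref{dy} and the
induction hypothesis give its boundary as
\[
\sum_{a}y_{\beta+a}+\sum_a\Big(y_{\beta+a}+\sum_{a'\ne a}w_{\beta+a+a'}\Big)=0,
\]
where $a$ and $a'$ range over $\tau\setminus\beta$. By \eqref{nohole}, this
cycle bounds a chain $w_\beta$ in $Y_\beta$.

\medskip\noindent\emph{Step 3: Split $z$.}
We have $z=z'+z''$, where
\[
z'=y_\emptyset+\sum_{a\in\tau}w_{\{a\}},
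\qquad
z''=\sum_{a\in\tau}\big(z_{\{a\}}+w_{\{a\}}\big).
\]
The computation in Step~2, with $\beta=\emptyset$, shows that $z'$ is a cycle.
Hence $z''$ is a cycle as well.

By Lemma~\ref{completion}(d), $z'$ lies in $X\setminus U_\sigma$. This is a
proper subset of $X$, because $\sigma$ is a strategy. The cycle $z''$ lies in
$\bigcup_{a\in\sigma}U_a$. This too is a proper subset of $X$, since it omits
the height function that is $1$ at one goal state of $\sigma$ and $0$ elsewhere.
Both subsets are ordinal. By (F1), $z'$ and $z''$ bound in $X$, and therefore so
does $z$. That contradicts Lemma~\ref{dual}(c).
\end{proof}

\subsection{Lower Bounds on Delay}

\begin{proof}[Proof of Theorem~\ref{twopass}]
Take $\beta$ from Lemma~\ref{hole} and let $\gamma=\gamma(\beta)$. This set is
disjoint from $\beta$, and it is nonempty because $Y_\beta$ is nonempty.
Assertion (i) follows from Lemma~\ref{completion}(a) and (b). If $|\beta|<n-2$,
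then Corollary~\ref{difference} applies with $d=n-2-|\beta|$ and gives
\eqref{main}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{exact} and~\ref{onepass}]
Apply Theorem~\ref{twopass} with $H=G$. Write $p=|\beta|$, $q=|\gamma|$, and
$e=n-p-q$. Either $p=n-2$ and $e\le1$, or
\begin{equation}\label{pq}
e\le(s-1)p\qquad\text{and}\qquad e\le(k-1)q .
\end{equation}

If $e\le1$, then $p+q\ge n-1\ge D(n,k,s)$. If $e\ge2$, then \eqref{pq} holds and
forces $k,s\ge2$. It gives $p\ge\lceil e/(s-1)\rceil$ and
$q\ge\lceil e/(k-1)\rceil$. Since $e+p+q=n$, we get $e\le E$, so again
$p+q\ge D(n,k,s)$.

For Theorem~\ref{onepass}, let both $<_1$ and $<_2$ be the given order. Each of
$\beta$ and $\gamma$ is then informative in that order. If $p=n-2$, then
$p\ge\lceil n/2\rceil\ge m$, because $n\ge4$. Otherwise \eqref{pq} gives
$n\le sp+q$ and $n\le p+kq$. So $n\le(\min(k,s)+1)\max(p,q)$, that is,
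$\max(p,q)\ge m$.
\end{proof}

\noindent\textbf{Comment:} This proof uses the bounds $k$ and $s$ only for
actions of $\sigma$. It also shows that a delay of $D(n,k,s)$ is available in
two passes, whatever the two orders.

\begin{corollary}[When Mixing Costs Nothing]\label{free}
Let $\sigma$ be a maximal strategy in a fully controllable graph $G$ with
$n\ge3$ states. Then $\sigma$ contains an iars of length at least $n-1$ if any
one of the following holds:
\begin{itemize}
\item[(a)] $\nd(\sigma)\le1$;
\item[(b)] $\st(\sigma)\le1$;
\item[(c)] $G$ has a fully controllable pure nondeterministic subgraph on the
same states.
\end{itemize}
\end{corollary}

\begin{proof}
In each case the right side of \eqref{main} is at most $1$. For (c), take $H$ to
be the given subgraph, so that $\st(\beta)=0$.
\end{proof}

Part (c) is the observation from \cite{deception} mentioned earlier. Parts (a)
and (b) contain the two pure theorems of that report for $n\ge3$ (the case $n=2$
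is trivial). They also show that purity of the \emph{strategy} is enough,
whatever the other actions of the graph may be.

\medskip
The freedom to choose $<_2$ relates the agent's slowest way of revealing a
strategy to the observer's quickest way of recognizing it.

\begin{corollary}[Detection versus Delay]\label{detect}
Let $\sigma$ be a maximal strategy in a fully controllable graph with $n\ge3$
states, and suppose $\delta\subseteq\sigma$ identifies $\sigma$.
\begin{itemize}
\item[(a)] $\sigma$ contains an iars of length at least
$\min\big(n-1,\;n-\nd(\delta)\big)$.
\item[(b)] Every ordering of $\sigma$ has a subsequence that is an iars of
length at least $\min\big(n-2,\;n-|\delta|-\nd(\delta)\big)$.
\end{itemize}
\end{corollary}

\begin{proof}
Choose $<_2$ so that the actions of $\delta$ come first. Every later action is
inferable from these, so $\gamma(\beta)\subseteq\delta$ for all $\beta$. Now use
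the sets $\beta$ and $\gamma=\gamma(\beta)$ from the proof of
Theorem~\ref{twopass}. The whole sequence gives (a), and its first pass gives
(b).
\end{proof}

For instance, if two deterministic actions suffice to identify $\sigma$, then
every ordering of $\sigma$ contains an iars of length $n-2$.

\subsection{Actions that Combine Choice and Chance}

The argument also applies when a single action involves both kinds of
uncertainty, as in a stochastic game. Let a \emph{compound action} $a$ have a
source and nonempty target sets $T_1,\dots,T_r$, with $r\ge1$. An adversary
selects one of these sets, and chance then selects a target within it. The
action moves off a set $W$ containing its source if every $T_j$ has a state
outside $W$. Strategies and closure are defined as before.

Let $S_1,\dots,S_{r'}$ be the minimal sets of states that meet every $T_j$.
Define $\nd(\{a\})=r-1$ and $\st(\{a\})=r'-1$, and extend both additively. For
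nondeterministic and stochastic actions this agrees with the earlier
definitions.

\begin{corollary}[Compound Actions]\label{compound}
Theorem~\ref{twopass} holds for graphs with compound actions.
\end{corollary}

\begin{proof}
Put
\[
f_a(x)=\max_j\min_{t\in T_j}x_t=\min_i\max_{t\in S_i}x_t .
\]
This function is monotone, commutes with adding constants, and satisfies
\eqref{off}. With $v=\src(a)$, the set $U_a$ is the union of the $r'$ max-convex
sets $\{x_v>\max_{t\in S_i}x_t\}$. Its complement is the union of the $r$
min-convex sets $\{x_v\le\min_{t\in T_j}x_t\}$. So Lemmas~\ref{heights}
and~\ref{convex} hold, and the rest of the proof is unchanged.
\end{proof}

\section{Extremal Graphs}\label{extremal}

\subsection{Two Trees with Common Leaves}

The first counterexample of \cite{deception} places a stochastic fan and a
nondeterministic fan on the same targets. We replace each fan with a tree.

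Observe that for $p\ge1$ and $0\le e\le(s-1)p$, there is a rooted tree with $p$
internal nodes, $e+1$ leaves, and at most $s$ children per node. To build one,
start with a path of $p$ internal nodes ending in a leaf. Then attach $e$ more
leaves, at most $s-1$ to each internal node. The root counts as internal.

\begin{construction}[Two Trees]\label{trees}
Suppose $p,q\ge1$ and $0\le e\le\min\big((s-1)p,\,(k-1)q\big)$. Take a tree $S$
with $p$ internal nodes and at most $s$ children per node, and a tree $N$ with
$q$ internal nodes and at most $k$ children per node. Let them have the same
root, the same $e+1$ leaves, and no other common nodes. The states are the
$n=p+q+e$ nodes. The actions are:
\begin{itemize}
\item a stochastic action $c_u$ from each internal node $u$ of $S$ to its
children in $S$;
\item a nondeterministic action $a_u$ from each internal node $u$ of $N$ to its
children in $N$;
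\item a deterministic action $b_v$ from each nonroot node $v$ of $N$ to its
parent in $N$.
\end{itemize}
Let $\sigma$ consist of all the actions $c_u$ and $a_u$.
\end{construction}

\begin{lemma}[Properties of the Two Trees]\label{treeprops}
This graph is fully controllable and has branching $(k,s)$. The set $\sigma$ is
a maximal strategy with $p+q$ actions. From any one action $a_u$, an observer
can infer all of the actions $c_w$.
\end{lemma}

\begin{proof}
Let $M$ consist of all the actions $b_v$ and $c_u$. Each state is the source of
exactly one action in $M$. The source set of a circuit in $M$ is closed under
passing to children in $S$ and to parents in $N$. So it contains the root, then
all of $S$, and then all of $N$. Thus every proper subset of $M$ is a strategy,
which gives full controllability.

Call $\{a_u,b_v\}$ a \emph{shuttle} if $v$ is a child of $u$ in $N$. Each
shuttle is a circuit. We claim that every circuit $B\ne M$ contains a shuttle.
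By the previous paragraph, $B$ contains some $a_u$. Choose one with $u$ deepest
in $N$. Since $a_u$ does not move off $\src(B)$, some child $v$ of $u$ is the
source of an action in $B$. By the choice of $u$, that action is $b_v$. This
proves the claim.

It follows that $\sigma$ is a strategy. It is maximal because each $b_v$ would
complete a shuttle. Finally, a strategy containing $a_u$ omits some $b_v$.
Adding all the actions $c_w$ to it therefore creates neither $M$ nor a shuttle.
So every maximal strategy containing $a_u$ contains all the $c_w$.
\end{proof}

\begin{proof}[Proof of sharpness in Theorem~\ref{exact}]
If $\min(k,s)=1$, use a directed cycle on $n$ states. Its maximal strategies
have $n-1$ actions. Otherwise use Construction~\ref{trees} with
\[
e=E,\qquad q=\Big\lceil\frac{E}{k-1}\Big\rceil,\qquad p=n-E-q .
\]
By \eqref{defE}, $p\ge\lceil E/(s-1)\rceil\ge1$, so the construction applies.
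The maximal strategy $\sigma$ has only $n-E$ actions.
\end{proof}

\begin{proof}[Proof of sharpness in Theorem~\ref{onepass}]
If $2m\le n$, take $p=q=m$ and $e=n-2m$. Then $e\le(\min(k,s)-1)m$, by the
definition of $m$. Otherwise $n=2m-1$, and we take $p=m$, $q=m-1$, and $e=0$. In
either case Construction~\ref{trees} applies.

Order $\sigma$ with the actions $a_u$ first. By Lemma~\ref{treeprops}, an
informative subsequence that contains some $a_u$ contains no $c_w$. Its length
is therefore at most $\max(p,q)=m$.
\end{proof}

\subsection{Strategies with a Single Goal State}

The strategy in Construction~\ref{trees} stops at any leaf, and it has few
actions. A strategy with a single goal state has at least $n-1$ actions, so one
might expect a much better guarantee. Erdmann showed that the bound $n-1$ can
still fail \cite{privacy,deception}. In fact, the worst case improves by at most
a factor of $9/8$ and an additive constant.

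\begin{theorem}[Singleton Goals]\label{singleton}
Let $n\ge3$ and $k,s\ge2$. Some fully controllable graph with $n$ states and
branching $(k,s)$ has a maximal strategy with a single goal state in which every
iars has length less than
\[
\frac{k+s-1}{ks}\,n+3\ \le\ \frac98\,D(n,k,s)+3 .
\]
\end{theorem}

\begin{proof}
Let $p=\lceil(n-1)/s\rceil$ and $q=1+\lceil(n-1-p)/k\rceil$. Since
$0\le n-1-p\le(s-1)p$, there is a tree $S$ with $p$ internal nodes, $n-p$
leaves, and at most $s$ children per node. Its nodes are the states. Partition
the leaves into nonempty layers $L_1,\dots,L_q$ of size at most $k$, with
$L_q=\{g\}$ a singleton. Let $L_0$ consist of the root.

Define the stochastic actions $c_u$ from $S$ as before. For $i=1,\dots,q$, add
the nondeterministic actions
\[
a_u=u\to L_i\quad(u\in L_{i-1}),\qquad\qquad b_v=v\to L_{i-1}\quad(v\in L_i).
\]
Each pair $\{a_u,b_v\}$ with $u\in L_{i-1}$ and $v\in L_i$ is a circuit.

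Every state is the source of exactly one action of type $b$ or $c$. The source
set of a circuit of such actions is closed under passing to children in $S$, and
if it meets $L_i$ with $i\ge1$, then it meets $L_{i-1}$. So it contains the
root, and hence is all of $V$. As before, the graph is fully controllable.

Let $\sigma$ consist of all the actions of types $a$ and $c$. List the internal
nodes of $S$ by depth, followed by $L_1,\dots,L_q$. Every action of $\sigma$ has
all its targets after its source in this list, so $\sigma$ is a strategy. Its
goal set is $\{g\}$. It is maximal because each $b_v$ forms a circuit with some
$a_u$.

Next we show that $a_u$ implies $a_{u'}$ whenever $u,u'\in L_{i-1}$. Suppose a
strategy $\rho$ contains $a_u$, but $\rho+a_{u'}$ contains a circuit $B$. Then
$a_{u'}\in B$. Let $j\ge i$ be the largest index for which $B$ contains an
action $a_w$ with $w\in L_{j-1}$. Some $v\in L_j$ is the source of an action in
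$B$, and by the choice of $j$ that action is $b_v$. Then $\rho$ contains the
circuit $\{a_u,b_v\}$ if $j=i$, and the circuit $\{a_w,b_v\}$ if $j>i$. Both are
impossible.

So an iars in $\sigma$ has at most one action of type $a$ from each of
$L_0,\dots,L_{q-1}$. Its length is at most
\[
p+q\ <\ 2+\frac{n-1}{k}+p\Big(1-\frac1k\Big)\ <\ \frac{k+s-1}{ks}\,n+3 .
\]
To compare this with \eqref{rate}, compute
\[
\frac{k+s-1}{ks}\cdot\frac{ks-1}{k+s-2}
=1+\frac{(k-1)(s-1)}{ks\,(k+s-2)}\ \le\ \frac98 .
\]
The inequality follows from $k\ge2\sqrt{k-1}$, $s\ge2\sqrt{s-1}$, and
$k+s-2\ge2\sqrt{(k-1)(s-1)}$.
\end{proof}

\paragraph{What remains open.} Theorems~\ref{exact} and~\ref{singleton}
determine the worst case for singleton goals only up to the factor $9/8$ and an
additive constant. Also, Lemma~\ref{hole} shows that a good first pass exists,
but it does not find one efficiently. We do not know whether an iars of length
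$D(n,k,s)$ can always be computed in polynomial time.

\end{document}
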